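\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsmath}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\pa}{\partial}
\newcommand{\e}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}

\title[Relaxation for the controlled Euler alignment system]{Relaxation of the optimal control problem for the pressureless Euler alignment system}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the optimal control of smooth solutions to the pressureless Euler alignment system, with a Lipschitz, square integrable communication weight and a control penalized in $L^2(dx\,dt)$. First we compute the lower semicontinuous envelope of the cost, for a class of running costs that are convex in the density. If the dimension is at least two and the velocities converge in $C^\alpha$ with $\alpha\le 1/2$, the envelope is an explicit convexification in the density and the force density. In dimension one, or for $\alpha>1/2$, the cost is lower semicontinuous. We then consider the tracking problem of Albi, Choi and H\"ack, with an initial velocity that differs from a constant target by a nonzero $H^1$ field. In dimension at least two it has value zero and no local minimizer, whereas in dimension one its value is positive. Finally, we find the sharp threshold for the existence of an optimal control that reorients a uniform flock on $\T^n$, $n\ge2$, under a quadratic density penalty.
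\end{abstract}

\maketitle

\section{Introduction}

Alignment models of Cucker--Smale type \cite{CS} describe agents that adjust their velocities to those of their neighbours. When this mechanism does not produce the desired motion, one may add an external force and try to choose it optimally. Such problems have been studied for finitely many agents \cite{CFPT,BBCK} and in the mean-field limit \cite{FS}. Turnpike estimates across the particle, kinetic and hydrodynamic scales are given in \cite{HZ}.

At the hydrodynamic scale, Albi, Choi and H\"ack \cite{ACH} introduced the controlled pressureless Euler alignment system
\begin{equation}\label{main}
\begin{aligned}
&\pa_t\rho+\nabla\cdot(\rho u)=0,\\
&\pa_tu+u\cdot\nabla u=\int\psi(x-x')(u(x')-u(x))\rho(x')\,dx'+\phi,
\end{aligned}
\end{equation}
and proposed to select the control $\phi$ by minimizing
\begin{equation}\label{cost}
J=\int_0^T\!\!\int\big(\ell(x,\rho,u)+\gamma|\phi|^2\big)\,dx\,dt,\qquad \gamma>0,
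\end{equation}
mainly for $\ell=|u-\bar u|^2$. They derived an optimality system, approximated the optimal control by the feedback $(\bar u-u)/\gamma$, and obtained critical thresholds for the resulting equations in the spirit of \cite{TT,CCTT}. See \cite{CT} for the present state of the threshold theory without control.

The force in \eqref{main} acts per unit mass, but in \eqref{cost} it is paid for per unit volume. A force is therefore cheaper where the flock is dense, and the controller can itself compress the flock. We ask how much can be saved in this way: \emph{what is the true cost of following a given trajectory, if it need only be followed approximately?}

We answer this for smooth solutions on $\R^n$ or $\T^n$, weights $\psi\in W^{1,\infty}\cap L^2$, and running costs
\[
\ell=\ell_0(x,u)+\rho\,\ell_1(x,u)+P(\rho),\qquad P\text{ convex}.
\]
Suppose that $n\ge2$ and that the velocity is approximated in $C^\alpha$ with $\alpha\le1/2$. Then $P(\rho)+\gamma|\phi|^2$ must be replaced by
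\[
R(\rho,\phi)=\inf\Big\{\E P(\rho q)+\frac{\gamma|\phi|^2}{\E q^2}\Big\},
\]
where $q$ runs over positive random variables of mean one. If $n=1$ or $\alpha>1/2$, nothing can be saved (Theorem \ref{thm:relax}). In particular, for $n\ge2$:
\begin{itemize}
\item If $P=0$, the control cost disappears. For constant $\bar u$ and $0\ne u_0-\bar u\in H^1$, the tracking problem of \cite{ACH} has value zero and no local minimizer in any $C^m$ (Theorem \ref{thm:zero}). For $n=1$ its value is positive (Theorem \ref{thm:1d}).
\item If $P=0$ and the density must stay below $\rho^*$, the control cost becomes $(\gamma/\rho^*)\rho|\phi|^2$. This is the mass-weighted penalty mentioned as an alternative in \cite[Remark 2.1]{ACH}.
\item If $P=\kappa\rho^2$, the control cost becomes linear above the threshold $\gamma|\phi|^2=\kappa\rho^2$. For the reorientation of a uniform flock, this threshold decides whether an optimal control exists (Theorem \ref{thm:reor}).
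\end{itemize}
The saving comes from a fast compression wave whose crests are parallel to the force. The force is concentrated on the crests, and every particle passes through them many times.

Compression waves were used by Michor and Mumford \cite{MM} to prove that the right-invariant $L^2$ distance on diffeomorphism groups vanishes. Their functional is of first order in time and degenerates in every dimension. The closest second-order result that we know is due to Tahraoui and Vialard \cite{TV}, who relaxed the acceleration functional of the right-invariant $H^2$ metric on the diffeomorphisms of an interval. Vectorial integrals that are convex in the gradient can fail to be lower semicontinuous when they are not coercive \cite{Ei,CM}, and \eqref{cost} is a further instance of this. We borrow localized plane waves from convex integration \cite{DS}. The use of lacunary sums at a critical H\"older exponent goes back at least to the study of Jacobians by Brezis and Nguyen \cite{BN}. To our knowledge, the relaxation of \eqref{main}--\eqref{cost} has not been considered before.

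Section \ref{sec2} sets up the problem and introduces the relaxed cost. Section \ref{sec3} proves the lower bounds, treats dimension one, and then constructs the waves in higher dimensions. Section \ref{sec4} solves two steering problems on the torus.

\section{The control problem and its relaxed cost}\label{sec2}

Let $\Omega=\R^n$ or $\Omega=\T^n=\R^n/\mathbb Z^n$, and $Q_T=(0,T)\times\Omega$. We write $C_b^\infty$ for smooth functions that are bounded with all their derivatives. We assume throughout that
\[
0\le\psi\in (W^{1,\infty}\cap L^2)(\Omega),\quad \psi(-x)=\psi(x),\quad 0\le\rho_0\in C_c^\infty(\Omega),\quad u_0\in C_b^\infty(\Omega).
\]
We fix a ceiling $\rho^*\in(\max\rho_0,\infty]$. The unconstrained problem is the case $\rho^*=\infty$.

A field $u\in C_b^\infty([0,T]\times\Omega;\R^n)$ with $u(0)=u_0$ determines a smooth solution of \eqref{main} as follows. Let $X$ be its flow, with $X(0,y)=y$. Then
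\[
\rho(t,X(t,y))=\frac{\rho_0(y)}{\det\nabla X(t,y)},\qquad \phi=\pa_tu+u\cdot\nabla u-A[u],
\]
where the alignment force is
\begin{equation}\label{A}
A[u]=\psi\star(\rho u)-u\,\psi\star\rho=\int_\Omega\psi(x-X(t,y))\big(\pa_tX(t,y)-u(t,x)\big)\rho_0(y)\,dy.
\end{equation}
We call $u$ \emph{admissible} if $\max\rho<\rho^*$. Its cost is
\[
J(u)=\int_{Q_T}\big(\ell_0(x,u)+\rho\,\ell_1(x,u)+P(\rho)+\gamma|\phi|^2\big)\,dx\,dt\in(-\infty,\infty].
\]
Here $\ell_0\ge0$ and $\ell_1$ are continuous, and $P:[0,\rho^*)\to[0,\infty)$ is convex with $P(0)=0$, hence continuous. The tracking cost of \cite{ACH}, with a constant target $\bar u\in\R^n$, is the special case
\[
J^{\rm tr}(u)=\int_{Q_T}\big(|u-\bar u|^2+\gamma|\phi|^2\big)\,dx\,dt.
\]
An admissible $u$ of finite cost is a \emph{local minimizer} if, for some integer $m$, it minimizes $J$ among the admissible fields in a $C^m([0,T]\times\Omega)$-neighbourhood of $u$. For $0\le\alpha<1$ we define the envelope
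\[
J_\alpha(u)=\inf\Big\{\liminf_{k\to\infty}J(u^k):\ u^k\text{ admissible},\ \sup_t\|u^k(t)-u(t)\|_{C^\alpha}\to0\Big\}.
\]

\subsection{The relaxed integrand}
For $0\le\rho<\rho^*$ and $\phi\in\R^n$ set
\begin{equation}\label{R}
R(\rho,\phi)=\inf\Big\{\E P(\rho q)+\frac{\gamma|\phi|^2}{\E q^2}:\ q>0,\ \E q=1,\ \rho q<\rho^*\Big\},
\end{equation}
where $q$ is a random variable taking finitely many values. Let $\overline J$ be the functional obtained from $J$ on replacing $P(\rho)+\gamma|\phi|^2$ by $R(\rho,\phi)$.

\begin{lemma}\label{lem:R}
The function $R$ is continuous, $0\le R\le P(\rho)+\gamma|\phi|^2$, and $R(0,\cdot)=0$. If $r$ is a random variable with values in a compact subset of $[0,\rho^*)$ and $\E r>0$, and $g$ is a bounded random vector, then
\begin{equation}\label{jensen}
\E\big[P(r)+\gamma|g|^2\big]\ge R\Big(\E r,\frac{\E[rg]}{\E r}\Big).
\end{equation}
\end{lemma}

\begin{proof}
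The upper bound follows by taking $q=1$. At $\rho=0$ the moment $\E q^2$ can be arbitrarily large, so $R(0,\cdot)=0$. As an infimum, $R$ is upper semicontinuous, and therefore continuous at $\rho=0$. For $\rho>0$,
\[
R(\rho,m/\rho)=\inf\big\{\E P(r)+\gamma|m|^2/\E r^2:\ 0<r<\rho^*,\ \E r=\rho\big\},
\]
with $r$ taking finitely many values. The function $(m,S)\mapsto|m|^2/S$ is convex. By mixing laws, we see that $R(\rho,m/\rho)$ is convex in $(\rho,m)$, hence continuous for $0<\rho<\rho^*$. For \eqref{jensen}, use $\E|g|^2\ge|\E[rg]|^2/\E r^2$ and approximate $r$ uniformly by positive variables taking finitely many values.
\end{proof}

\begin{remark}\label{rem:ex}
Optimizing over the value of $\E q^2$ gives three explicit cases.
\begin{itemize}
\item[(i)] If $P=0$ and $\rho^*=\infty$, then $R=0$.
\item[(ii)] If $P=0$ and $\rho^*<\infty$, then $\sup\E q^2=\rho^*/\rho$ and $R=\gamma\rho|\phi|^2/\rho^*$.
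\item[(iii)] If $P=\kappa\rho^2$ with $\kappa>0$, and $\rho^*=\infty$, then
\[
R(\rho,\phi)=\begin{cases}\kappa\rho^2+\gamma|\phi|^2&\text{if }\gamma|\phi|^2\le\kappa\rho^2,\\ 2\sqrt{\kappa\gamma}\,\rho|\phi|&\text{otherwise.}\end{cases}
\]
\end{itemize}
The last formula has the shape of the Kohn--Strang envelope \cite{KS}. Its second branch is an $L^1$ penalty of the kind used for sparse control in \cite{CFPT}.
\end{remark}

\section{Critical thresholds for the relaxation}\label{sec3}

We start with two facts that hold in every dimension.

\begin{lemma}\label{lem:stab}
Let $u^k$ and $u$ be admissible, with $u^k\to u$ uniformly. Then $A[u^k]-A[u]\to0$ in $L^\infty(0,T;L^2\cap L^\infty)$, and $\rho^k\to\rho$ and $\rho^k\phi^k\to\rho\phi$ in distributions on $Q_T$. Moreover $\int_{Q_T}\rho^k\ell_1(x,u^k)\to\int_{Q_T}\rho\,\ell_1(x,u)$.
\end{lemma}

\begin{proof}
Gr\"onwall's inequality, with the Lipschitz constant of $u$, shows that $X^k\to X$ and $\pa_tX^k\to\pa_tX$ uniformly. The first claim follows from \eqref{A}, Minkowski's inequality, and the continuity of translations of $\psi$ in $L^2\cap L^\infty$. For the other claims, use
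\[
\rho^k\phi^k=\pa_t(\rho^ku^k)+\nabla\cdot(\rho^ku^k\otimes u^k)-\rho^kA[u^k]
\]
and write each integral against $\rho^k$ in Lagrangian variables.
\end{proof}

\begin{proposition}\label{prop:low}
Under the assumptions of Lemma \ref{lem:stab}, $\liminf J(u^k)\ge\overline J(u)$. If in addition $n=1$, or $\sup_t\|u^k-u\|_{C^\alpha}\to0$ for some $\alpha>1/2$, then $\liminf J(u^k)\ge J(u)$.
\end{proposition}

\begin{proof}
The terms in $\ell_0$ and $\ell_1$ are handled by Fatou's lemma and Lemma \ref{lem:stab}. Let $\omega_\delta$ be a space-time mollifier and $\mathcal K$ a compact subset of $Q_T\cap\{\rho>0\}$. For small $\delta$ and large $k$, \eqref{jensen} gives
\[
\int_{Q_T}\big(P(\rho^k)+\gamma|\phi^k|^2\big)\ge\int_{\mathcal K}R\Big(\omega_\delta\star\rho^k,\frac{\omega_\delta\star(\rho^k\phi^k)}{\omega_\delta\star\rho^k}\Big).
\]
Let $k\to\infty$, then $\delta\to0$, and then let $\mathcal K$ exhaust $Q_T\cap\{\rho>0\}$. Since $R$ is continuous, nonnegative and zero on vacuum, the first claim follows.

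For the second claim it is enough to show that $\phi^k\to\phi$ in distributions, because the same argument then applies with Jensen's inequality for the convex function $P(\rho)+\gamma|\phi|^2$. Put $w=u^k-u$. The only term in doubt is $w\cdot\nabla w$. If $n=1$, it equals $\pa_x(w^2/2)$ and tends to zero. If $\alpha>1/2$, take a test function $\zeta$ and a cutoff $\zeta_1$ equal to one near its support. Then
\[
\Big|\int\zeta w_j\pa_jw_i\,dx\Big|\le C\|\zeta w\|_{H^{1/2}}\|\zeta_1w\|_{H^{1/2}}\le C\|w\|_{C^\alpha}^2\to0.\qedhere
\]
\end{proof}

\subsection{Dimension one}
Lower semicontinuity alone does not show that $\inf J^{\rm tr}>0$. Along a minimizing sequence the velocity could be very large on very small sets. It could then displace the mass almost instantly, and so change $u$ everywhere through the alignment force. We exclude this by measuring the area swept in phase space.

Let $n=1$, and lift all functions to $\R$ in the periodic case. Put
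\[
\Lambda=\|\psi\|_{L^\infty}\|\rho_0\|_{L^1},\qquad c=\|u_0\|_{L^\infty}+6\Lambda+2,\qquad d(t)=\sup_{s\le t,\ y}|X(s,y)-y|.
\]
Let $\Psi$ be a primitive of $\psi$, and let $g(t,x)=\int\Psi(x-X(t,y))\rho_0(y)\,dy$, the integral being over $\R$ or over one period. Then $\pa_xg=\psi\star\rho$ and $\pa_tg=-\psi\star(\rho u)$. Hence $w=u+g$ satisfies
\begin{equation}\label{w}
\pa_tw+u\,\pa_xw=\phi,\qquad\text{and}\qquad|\pa_xg|\le\Lambda,\quad|g(t,x)-g(0,x)|\le\Lambda d(t).
\end{equation}
The derivative $\pa_xw$ is the threshold quantity of \cite{CCTT}.

\begin{lemma}\label{lem:disp}
If $t\le\min\{T,1/c\}$ and $d(t)\le1$, then
\[
d(t)\le ct+2e\,\|u\|_{L^2(Q_T)}\|\phi\|_{L^2(Q_T)}.
\]
\end{lemma}

\begin{proof}
By reflection, and since the hypotheses also hold at earlier times, it is enough to bound $X(t,y)-y$ from above for a fixed $y$. Add a constant to $g$ so that $g(0,y)=0$. Then $|g|\le3\Lambda$ on $\mathcal Q=[0,t]\times[y,y+2]$.

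Put $v_0=\|u_0\|_{L^\infty}+3\Lambda+1$. For $v\in[v_0,v_0+1]$, let $\Gamma_v(s,z)$ be the flow of the field $v-g(s,x)$, and let $\Xi(s,\cdot,v)$ be the inverse of $\Gamma_v(s,\cdot)$. Then
\[
\pa_s\Xi+(v-g)\pa_x\Xi=0,\qquad0<\pa_x\Xi\le e^{\Lambda s}\le e.
\]
On $\mathcal Q$ we have $1\le v-g\le c$. So, for $y<z<y+1$, the curve $\Gamma_v(\cdot,z)$ stays in $\mathcal Q$, and $\Gamma_v(t,z)\le z+ct$.

Suppose that $y<z<X(t,y)-ct$. The particle $X(\cdot,y)$ starts to the left of $\Gamma_v(\cdot,z)$ and ends to its right. Where they first meet we have $u\ge v-g$, that is, $w\ge v$. Since $w(0,z)<v$, the function $w$ takes the value $v$ somewhere on the curve $\Gamma_v(\cdot,z)$. Consequently the map
\[
\Phi(s,x)=\big(w(s,x),\ \Xi(s,x,w(s,x))\big)
\]
sends $E=\mathcal Q\cap\{v_0\le w\le v_0+1\}$ onto a set containing $[v_0,v_0+1]\times(y,X(t,y)-ct)$. By \eqref{w}, its Jacobian is
\[
\pa_sw\,\pa_x\Xi-\pa_xw\,\pa_s\Xi=\pa_x\Xi\,\big(\pa_sw+(w-g)\pa_xw\big)=\pa_x\Xi\,\phi.
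\]
On $E$ we have $u=w-g\ge1$. The area formula gives
\[
X(t,y)-y-ct\le e\int_E|\phi|\le e\int_{\mathcal Q}|u||\phi|.
\]
In the periodic case $\mathcal Q$ covers two periods, which accounts for the factor $2$.
\end{proof}

\begin{theorem}\label{thm:1d}
Let $n=1$ and $u_0\not\equiv\bar u$. Then $\inf J^{\rm tr}>0$.
\end{theorem}

\begin{proof}
By a Galilean change of frame we may take $\bar u=0$. Suppose that $J^{\rm tr}(u^k)\to0$. Each $d^k$ is continuous and vanishes at $t=0$. Lemma \ref{lem:disp} and a continuity argument therefore give $d^k(t)\le ct+o(1)$, uniformly for $t\le\min\{T,1/(2c)\}$.

Write \eqref{w} as $\pa_tw+\pa_x(u^2/2)+u\,\pa_xg=\phi$ and test it with $\zeta\in C_c^\infty(\R)$. We find that $\int(w^k(t)-w^k(0))\zeta\,dx\to0$ uniformly in $t$. Hence, for $t$ as above,
\[
\Big|\int u_0\zeta\,dx\Big|\le\Big|\int u^k(t)\zeta\,dx\Big|+\Lambda ct\|\zeta\|_{L^1}+o(1).
\]
Average over $t\in[0,\delta]$, let $k\to\infty$, and then let $\delta\to0$. This gives $u_0\equiv0$, a contradiction.
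\end{proof}

\subsection{Higher dimensions}
We now show that for $n\ge2$ the lower bound $\overline J$ is sharp. We work with smooth functions of $\sigma=(\sigma_1,\dots,\sigma_N)$ that are $2\pi$-periodic in each variable. We write $\av{\cdot}$ for their mean and $\pa_k$ for $\pa/\pa\sigma_k$.

A single wave is enough for $\alpha<1/2$. To reach $\alpha=1/2$ we superpose many waves of small amplitude. The first step is to realize an almost optimal law in \eqref{R} by profiles that depend only slightly on each phase. Below, $j$ will be the local change of volume and $f$ the factor multiplying the force.

\begin{lemma}\label{lem:prof}
Let $0\le\rho<\rho^*$, $\phi\in\R^n$ and $\e>0$. There are constants $C$ and $j_-\in(0,1)$, with $\rho<j_-\rho^*$, such that for every large $N$ there are profiles $j(\sigma)$ and $f(\sigma)$ satisfying
\begin{gather*}
\av j=\av f=1,\qquad j_-\le j\le C,\qquad|f|\le C,\qquad|\pa_kj|+|\pa_kf|\le CN^{-1/2},\\
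\av{jP(\rho/j)+\gamma jf^2|\phi|^2}\le R(\rho,\phi)+\e.
\end{gather*}
\end{lemma}

\begin{proof}
Choose $q$ in \eqref{R} within $\e/2$ of the infimum, with values $q_i$ and probabilities $\theta_i$. Choose $j_-<\min_i1/q_i$ with $\rho<j_-\rho^*$. Let $G$ be a standard Gaussian variable, and let $h_0$ be a step function with finitely many jumps such that $h_0(G)=1/q_i$ with probability $\theta_iq_i$. Then
\[
\E h_0(G)=1,\qquad\E\frac1{h_0(G)}=\E q^2,\qquad\E\Big[h_0(G)P\Big(\frac\rho{h_0(G)}\Big)\Big]=\E P(\rho q).
\]
Let $h$ be the mollification of $h_0$ at scale $\delta$, and set
\[
\tilde\jmath(\sigma)=h\Big(\sqrt{2/N}\sum_{k=1}^N\cos\sigma_k\Big),\qquad j=\frac{\tilde\jmath}{\av{\tilde\jmath}},\qquad f=\frac{1/j}{\av{1/j}}.
\]
Note that $\av{jf^2}=1/\av{1/j}$. Let $N\to\infty$ and then $\delta\to0$. By the central limit theorem,
\[
\av{\tilde\jmath}\to1,\qquad\av{jP(\rho/j)}\to\E P(\rho q),\qquad\av{jf^2}\to1/\E q^2.
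\]
It remains to fix $\delta$ small. The derivative bounds hold because $h'$ is then bounded.
\end{proof}

In the next lemma, $C$ is independent of $N$ and $\tau$. The constants in $O(\cdot)$ may depend on $N$, but not on $\tau$. For $\theta\in[0,1]$ we write $j_\theta=1+\theta(j-1)$, so that $j_\theta\ge j_-$.

\begin{lemma}\label{lem:wave}
Let $n\ge2$, let $B\subset\R^{1+n}$ be a ball, $\chi\in C_c^\infty(B;[0,1])$ and $b\in\R^n$. Let $j$ and $f$ be as in Lemma \ref{lem:prof}. For $0<\tau<\tau_0(N)$ there are phases $\sigma(t,y)$ and a field $Z\in C_c^\infty(B;\R^n)$ such that $Y(t,y)=y+Z(t,y)$ is a diffeomorphism in $y$ for every $t$, and
\begin{itemize}
\item[(i)] $|Z|+|\pa_tZ|=O(\tau)$ and $\det\nabla Y=j_\chi(\sigma)+O(\tau)$;
\item[(ii)] $|\pa_t^2Z-\chi(f(\sigma)-1)b|\le CN^{-1/4}+O(\tau)$;
\item[(iii)] $W=\pa_tZ\circ Y^{-1}$ satisfies $\sup_t\|W(t)\|_{C^{1/2}}\le CN^{-1/8}$;
\item[(iv)] if $G(z,\sigma)$ is continuous on $\overline B\times\R^N$ and periodic in $\sigma$, then
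\[
\int_BG(z,\sigma(z))\,dz\to\int_B\av{G(z,\cdot)}\,dz\qquad\text{as }\tau\to0.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Choose a unit vector $\xi$ with $\xi\cdot b=0$. This is where $n\ge2$ is used.

Let $j^{(k)}$ be the average of $j$ over $\sigma_{k+1},\dots,\sigma_N$, and put $a_k=j^{(k)}-j^{(k-1)}$. Define $f_k$ from $f$ in the same way. Then $j-1=\sum a_k$ and $f-1=\sum f_k$. The functions $a_k$ and $f_k$ depend only on $\sigma_1,\dots,\sigma_k$ and have mean zero in $\sigma_k$. They and their first derivatives in $\sigma_k$ are bounded by $CN^{-1/2}$. Let $\pa_k^{-1}$ denote the primitive in $\sigma_k$ with mean zero, and set
\[
K=N^{3/4},\qquad H_k=K^{-1}(\pa_k^{-1}a_k)\,\xi+(\pa_k^{-2}f_k)\,b.
\]
Thus $|\pa_kH_k|+|\pa_k^2H_k|\le CN^{-1/2}$. With $\tau_k=\tau^k$, define
\[
\sigma_k(t,y)=\frac{K\,\xi\cdot y}{\tau_k^2}-\frac t{\tau_k},\qquad Z=\chi\sum_{k=1}^N\tau_k^2H_k(\sigma).
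\]
When we differentiate the $k$-th summand, a derivative that falls on $\chi$, or on $\sigma_i$ with $i<k$, is smaller by a factor $O(\tau)$ than one that falls on $\sigma_k$. Therefore
\[
\nabla Y=I+m\otimes\xi+O(\tau),\qquad m=\chi K\sum_k\pa_kH_k,\qquad1+m\cdot\xi=j_\chi.
\]
It follows that
\begin{equation}\label{inv}
\det\nabla Y=j_\chi+O(\tau),\qquad(\nabla Y)^{-1}=O(1),\qquad\xi^T(\nabla Y)^{-1}=\xi^T/j_\chi+O(\tau).
\end{equation}
For small $\tau$, the map $Y(t,\cdot)$ is a local diffeomorphism that equals the identity off a compact set. It is therefore a diffeomorphism of $\R^n$.

Write $\pa_tZ=\sum V_k$ with $V_k=\pa_t(\chi\tau_k^2H_k(\sigma))$. Then
\begin{align*}
V_k&=-\tau_k\big(\chi\,\pa_kH_k+O(\tau)\big),\\
\pa_tV_k&=\chi\,\pa_k^2H_k+O(\tau),\\
\nabla V_k&=-\tau_k^{-1}\big(\chi K\,\pa_k^2H_k\otimes\xi+O(\tau)\big).
\end{align*}
The first line completes the proof of (i). The second gives (ii), because
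\[
\sum_k\pa_k^2H_k=(f-1)b+K^{-1}\xi\sum_k\pa_ka_k
\]
and the last term is at most $CN^{1/2}/K=CN^{-1/4}$.

For (iii), put $W_k=V_k\circ Y^{-1}$. The first and third lines, together with \eqref{inv}, give for small $\tau$
\[
|W_k|\le CN^{-1/2}\tau_k,\qquad|\nabla W_k|\le CN^{-1/2}K\tau_k^{-1}.
\]
Let $|y-y'|=r$ and $\tau\le1/2$. Summing two geometric series, we obtain
\[
|W(t,y)-W(t,y')|\le CN^{-1/2}\sum_k\min\Big\{\tau_k,\frac{Kr}{\tau_k}\Big\}\le CN^{-1/2}(Kr)^{1/2}=CN^{-1/8}r^{1/2}.
\]

For (iv), uniform approximation reduces us to $G=G_0(z)e^{il\cdot\sigma}$ with $l\in\mathbb Z^N$. If $l\ne0$, the time frequency $\sum l_k\tau^{-k}$ tends to infinity in modulus, and the Riemann--Lebesgue lemma applies.
\end{proof}

We next insert these waves into a given trajectory.

\begin{proposition}\label{prop:up}
Let $n\ge2$, let $u$ be admissible with $J(u)<\infty$, and let $\e>0$. There is an admissible $\tilde u$ such that $(\tilde\rho,\tilde u)=(\rho,u)$ outside a compact subset of $Q_T$, and
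\[
\sup_t\|\tilde u(t)-u(t)\|_{C^{1/2}}\le\e,\qquad J(\tilde u)\le\overline J(u)+\e.
\]
\end{proposition}

\begin{proof}
We use the labels $z=(t,y)$ of the flow $X$ of $u$. Write $\hat\rho=\rho\circ X$, $\hat\phi=\phi\circ X$ and $d\mu=\det\nabla X\,dz$. The function $F=P(\hat\rho)+\gamma|\hat\phi|^2$ is $\mu$-integrable.

\emph{Step 1: localization.} Choose a bounded open set $U\subset Q_T$ with $\int_{Q_T\setminus U}F\,d\mu<\e$, and put $\e'=\e/(1+\mu(U))$. For $z_0\in U$, take the profiles of Lemma \ref{lem:prof} for $(\hat\rho(z_0),\hat\phi(z_0),\e')$, and put $b=\nabla X(z_0)^{-1}\hat\phi(z_0)$. For $\theta\in[0,1]$ and $z$ near $z_0$, set
\[
F_N(z,\theta)=\Big\langle j_\theta P\big(\hat\rho(z)/j_\theta\big)+\gamma j_\theta\big|\hat\phi(z)+\theta(f-1)\nabla X(z)b\big|^2\Big\rangle.
\]
The profiles take values in a compact set independent of $N$, and $R$ is continuous. Hence, on every sufficiently small closed ball centred at $z_0$, we have $\hat\rho<j_-\rho^*$, the functions $F_N$ are bounded uniformly in $N$, and
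\[
F_N(z,1)\le R(\hat\rho(z),\hat\phi(z))+2\e'\qquad\text{for all large }N.
\]
By Vitali's covering theorem there are finitely many disjoint balls $B_i\subset U$ of this kind such that $\int F\,d\mu<2\e$ over the complement of their union. Choose cutoffs $\chi_i\in C_c^\infty(B_i;[0,1])$ equal to one on so large a part of $B_i$ that, for all large $N$,
\begin{equation}\label{loc}
\sum_i\int_{B_i}F_N(z,\chi_i(z))\,d\mu\le\int_{Q_T}R(\hat\rho,\hat\phi)\,d\mu+3\e.
\end{equation}
Here $F_N$ is formed with the data of the ball $B_i$. The balls and cutoffs are fixed from now on.

\emph{Step 2: the new trajectory.} Apply Lemma \ref{lem:wave} in each $B_i$, and let $Z$ and $W$ be the sums of the resulting fields. The map $Y=y+Z$ preserves each time slice of each $B_i$ and is the identity elsewhere. Then $\tilde X(t,y)=X(t,Y(t,y))$ is the flow of the field $\tilde u$ defined by
\[
\tilde u\circ X=u\circ X+\nabla X\,W.
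\]
Consequently $\tilde u-u=O(\tau)$ and $\sup_t\|\tilde u-u\|_{C^{1/2}}\le CN^{-1/8}$. Outside the sets $X(B_i)$ we have $(\tilde\rho,\tilde u)=(\rho,u)$. On $B_i$, Lemma \ref{lem:wave}(i) gives
\[
\det\nabla\tilde X=j_{\chi_i}\det\nabla X+O(\tau),\qquad\tilde\rho\circ\tilde X=\hat\rho/j_{\chi_i}+O(\tau).
\]
In particular $\tilde u$ is admissible for small $\tau$.

\emph{Step 3: the cost.} Fix $N$ and let $\tau\to0$. By Lemma \ref{lem:stab}, $A[\tilde u]-A[u]\to0$ in $L^2\cap L^\infty$. Outside the sets $X(B_i)$ this difference equals $\phi-\tilde\phi$. So that region contributes at most $2\e+o(1)$ to the integral of $P(\tilde\rho)+\gamma|\tilde\phi|^2$.

On $B_i$, the chain rule gives $\pa_t^2\tilde X=\pa_t^2X+\nabla X\,\pa_t^2Z+O(\tau)$. Since $\tilde\phi\circ\tilde X=\pa_t^2\tilde X-A[\tilde u]\circ\tilde X$, Lemma \ref{lem:wave}(ii) yields
\[
\big|\tilde\phi\circ\tilde X-\hat\phi-\chi_i(f(\sigma)-1)\nabla X\,b\big|\le CN^{-1/4}+o(1).
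\]
Change variables by $\tilde X$, and use Lemma \ref{lem:wave}(iv) and \eqref{loc}. We get
\[
\limsup_{\tau\to0}\int_{Q_T}\big(P(\tilde\rho)+\gamma|\tilde\phi|^2\big)\le\int_{Q_T}R(\rho,\phi)+5\e+CN^{-1/4}.
\]
The term in $\ell_1$ converges by Lemma \ref{lem:stab}. The term in $\ell_0$ converges because $\tilde u\to u$ uniformly and $\tilde u=u$ off a fixed compact set. Take $N$ large, then $\tau$ small, and rename $\e$.
\end{proof}

Propositions \ref{prop:low} and \ref{prop:up} together determine the envelope for every exponent.

\begin{theorem}\label{thm:relax}
Let $u$ be admissible with $J(u)<\infty$, and let $0\le\alpha<1$.
\begin{itemize}
\item If $n\ge2$ and $\alpha\le1/2$, then $J_\alpha(u)=\overline J(u)$.
\item If $n=1$ or $\alpha>1/2$, then $J_\alpha(u)=J(u)$.
\end{itemize}
In particular, for $n\ge2$, the functionals $J$ and $\overline J$ have the same infimum over the admissible fields with $J<\infty$.
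\end{theorem}

\subsection{Local minimizers}
Since $J$ is lower semicontinuous in strong topologies, one might still hope for local minimizers there. The same waves give an obstruction of Legendre--Hadamard type.

\begin{proposition}\label{prop:leg}
Let $n\ge2$, and let $\ell_0$, $\ell_1$ and $P$ be of class $C^2$. Every local minimizer satisfies
\[
2\gamma|\phi|^2\le\rho^2P''(\rho)\qquad\text{in }Q_T.
\]
\end{proposition}

\begin{proof}
We keep the notation of the preceding proof. Suppose that the inequality fails at the point with label $z_0$. Put $b=\nabla X(z_0)^{-1}\hat\phi(z_0)$, and choose a unit vector $\xi\perp b$. The function
\[
D=\hat\rho^2P''(\hat\rho)-4\gamma\,\hat\phi\cdot\nabla Xb+2\gamma|\nabla Xb|^2+2\gamma K^{-2}|\nabla X\xi|^2
\]
is negative at $z_0$ if $K$ is large. Fix such a $K$, a ball $B$ around $z_0$ on which $D<0$, and a nonzero $\chi\in C_c^\infty(B)$. Set
\[
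Z=\chi\tau^2\big(K^{-1}\xi\sin\sigma+b\cos\sigma\big),\qquad\sigma=K\tau^{-2}\xi\cdot y-t/\tau.
\]
For small $|s|$, the map $X_s=X(t,y+sZ)$ is the flow of an admissible field $u_s$, and $u_s\to u$ in every $C^m$ as $s\to0$. We show that $\frac{d^2}{ds^2}J(u_s)|_{s=0}<0$ for small $\tau$.

First we remove the nonlocal term. Primes on fields denote derivatives at $s=0$ for fixed $(t,x)$. Each such derivative brings a factor $Z$, possibly with derivatives, and $\pa_t^a\nabla^iZ=O(\tau^{2-a-2i})$. Hence $u',u''=O(\tau)$ and $\rho',\rho''=O(1)$, all with support in $X(B)$. From $\int\zeta\rho_s\,dx=\int\zeta(X_s)\rho_0\,dy$ we also get
\[
\Big|\int\zeta\rho'\,dx\Big|+\Big|\int\zeta\rho''\,dx\Big|\le C\tau^2\|\zeta\|_{C^2}.
\]
Put $E_s=A[u_s]-A[u]$. Approximating $\psi$ in $L^2$ by functions in $C_c^\infty$ and using Young's inequality, we conclude that $E',E''\to0$ in $L^2(Q_T)$ as $\tau\to0$.

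The field $\varphi_s=\phi_s+E_s$ equals $\phi$ outside $X(B)$, and it satisfies
\[
\varphi_s\circ X_s=\pa_t^2X_s-A[u]\circ X_s.
\]
Thus $\varphi'=O(1)$. Since $E_0=0$, the second derivative of $\|\phi_s\|_{L^2}^2-\|\varphi_s\|_{L^2}^2$ at $s=0$ tends to zero with $\tau$.

With $\varphi_s$ in place of $\phi_s$, a change of variables by $X_s$ turns the cost into a constant plus
\[
\int_B\Theta\big(z;sZ,s\pa_tZ,s\pa_t^2Z,s\nabla Z\big)\,d\mu.
\]
Here $\Theta$ is independent of $\tau$ and of class $C^2$ in its last four arguments. We have
\[
(Z,\pa_tZ,\pa_t^2Z,\nabla Z)=(0,0,\chi\beta,\chi m\otimes\xi)+O(\tau),
\]
where $\beta=-b\cos\sigma-K^{-1}\xi\sin\sigma$ and $m=\xi\cos\sigma-Kb\sin\sigma$. In this limiting direction the relative Jacobian is $\lambda_s=1+s\chi\cos\sigma$, and
\[
\Theta=\lambda_s\ell_0+\hat\rho\,\ell_1+\lambda_sP(\hat\rho/\lambda_s)+\gamma\lambda_s|\hat\phi+s\chi\nabla X\beta|^2,
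\]
with $\ell_0$ and $\ell_1$ independent of $s$. The second derivative at $s=0$ is
\[
\chi^2\big(\hat\rho^2P''(\hat\rho)\cos^2\sigma+4\gamma\cos\sigma\ \hat\phi\cdot\nabla X\beta+2\gamma|\nabla X\beta|^2\big),
\]
and its mean in $\sigma$ is $\chi^2D/2$. Therefore $\frac{d^2}{ds^2}J(u_s)|_{s=0}\to\frac12\int_B\chi^2D\,d\mu<0$ as $\tau\to0$.
\end{proof}

We can now settle the tracking problem in higher dimensions.

\begin{theorem}\label{thm:zero}
Let $n\ge2$, $\rho^*=\infty$ and $0\ne u_0-\bar u\in H^1(\Omega)$. Then, for all $T>0$ and $\gamma>0$, we have $\inf J^{\rm tr}=0$, and $J^{\rm tr}$ has no local minimizer.
\end{theorem}

\begin{proof}
Let $\vartheta$ be smooth and nonincreasing, with $\vartheta(0)=1$ and $\vartheta=0$ on $[1,\infty)$. The field $u=\bar u+\vartheta(t/\delta)(u_0-\bar u)$ has finite cost, because $u_0-\bar u\in H^1$ and $\psi\in L^2$. By Remark \ref{rem:ex}(i), its relaxed cost is at most $\delta\|u_0-\bar u\|_{L^2}^2$. Theorem \ref{thm:relax} then gives $\inf J^{\rm tr}=0$.

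Now let $u$ be a local minimizer. Proposition \ref{prop:leg} forces $\phi\equiv0$. Choose $0\le\zeta\in C_c^\infty(Q_T)$ with $\zeta(u-\bar u)\not\equiv0$, and put $u_s=u-s\zeta(u-\bar u)$. The densities $\rho_s$ depend smoothly on $s$ and are supported in a fixed compact set, so $\|\phi_s\|_{L^2}=O(s)$. Hence
\[
J^{\rm tr}(u_s)=J^{\rm tr}(u)-2s\int_{Q_T}\zeta|u-\bar u|^2+O(s^2),
\]
which contradicts minimality.
\end{proof}

\begin{remark}
Under the hypotheses of Theorem \ref{thm:zero}, no admissible solution of the optimality system in \cite{ACH} is a local minimizer. The critical thresholds in \cite{ACH} concern the feedback system, and they are not affected.
\end{remark}

\section{Steering problems on the torus}\label{sec4}

In this section $\Omega=\T^n$, $n\ge2$ and $\rho^*=\infty$.

\subsection{Exact steering}
The trajectories in Proposition \ref{prop:up} keep the terminal state. The control energy needed to join two states is therefore zero.

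\begin{theorem}\label{thm:steer}
Let $(\rho_0,u_0)$ and $(\rho_1,u_1)$ be smooth, with positive densities of equal mass. For all $T>0$ and $\e>0$ there is a smooth solution of \eqref{main} that goes from the first state to the second in time $T$ and has $\|\phi\|_{L^2(Q_T)}\le\e$.
\end{theorem}

\begin{proof}
By Proposition \ref{prop:up} with $\ell=0$, it is enough to find one smooth trajectory joining the two states. Take a smooth function $\omega$ on $[0,T]$, vanishing for $t\ge T/2$, with $\omega(0)=1$, $\int_0^T\omega\,dt=0$ and small $L^1$ norm. Put $m_*=T^{-1}\nabla\Delta^{-1}(\rho_0-\rho_1)$ and
\[
m=m_*+\omega(t)(\rho_0u_0-m_*)+\omega(T-t)(\rho_1u_1-m_*),\qquad\rho=\rho_0-\nabla\cdot\int_0^tm\,ds.
\]
Then $\rho(T)=\rho_1$. Moreover $\rho$ is uniformly close to the linear interpolation between $\rho_0$ and $\rho_1$, so it is positive. The field $u=m/\rho$ is as required.
\end{proof}

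\subsection{Reorientation}
As in the reorientation test of \cite{ACH}, let $\rho_0\equiv1$, and let $u_0\ne\bar u$ be constant. To discourage compression we take
\[
\ell=\rho|u-\bar u|^2+\kappa(\rho-1)^2,\qquad\kappa>0.
\]
This corresponds to $\ell_0=\kappa$, $\ell_1=|u-\bar u|^2-2\kappa$ and $P=\kappa\rho^2$. Write $u_0-\bar u=a\nu$ with $a>0$ and $|\nu|=1$, and set
\[
\theta=\tanh(T/\sqrt\gamma),\qquad a_1=\min\{a,\sqrt\kappa/\theta\},\qquad m_1(t)=a_1\nu\,\frac{\cosh((T-t)/\sqrt\gamma)}{\cosh(T/\sqrt\gamma)}.
\]

\begin{theorem}\label{thm:reor}
For this problem $\inf J=\sqrt\gamma\,\theta\,a_1(2a-a_1)$, whatever the weight $\psi$. Moreover:
\begin{itemize}
\item (Subcritical case) If $|u_0-\bar u|\tanh(T/\sqrt\gamma)\le\sqrt\kappa$, then $\rho\equiv1$, $u=\bar u+m_1(t)$ is the unique minimizer.
\item (Supercritical case) If $|u_0-\bar u|\tanh(T/\sqrt\gamma)>\sqrt\kappa$, then there is no admissible minimizer.
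\end{itemize}
\end{theorem}

\begin{proof}
Put $h(p)=R(1,p)-\kappa$. By Remark \ref{rem:ex}(iii), $h$ is convex and $C^1$, has Lipschitz constant $2\sqrt{\kappa\gamma}$, and equals $\gamma|p|^2$ for $|p|\le\sqrt{\kappa/\gamma}$.

For an admissible $u$, let $m(t)=\int\rho(u-\bar u)\,dx$. Since $\psi$ is even, $\dot m=\int\rho\phi\,dx$. Jensen's inequality and \eqref{jensen} give
\[
J(u)\ge I(m):=\int_0^T\big(|m|^2+h(\dot m)\big)\,dt.
\]
The curve $m_1$ satisfies $\gamma\ddot m_1=m_1$, $\dot m_1(T)=0$ and $|\dot m_1|\le\sqrt{\kappa/\gamma}$. In particular $I(m_1)=\sqrt\gamma\,\theta a_1^2$. By the convexity of $h$ and an integration by parts,
\begin{align}
I(m)&\ge I(m_1)-2\gamma\,\dot m_1(0)\cdot(m(0)-m_1(0))+\int_0^T|m-m_1|^2\,dt\notag\\
&=\sqrt\gamma\,\theta a_1(2a-a_1)+\int_0^T|m-m_1|^2\,dt.\label{cal}
\end{align}

In the subcritical case $a_1=a$, and $u=\bar u+m_1$ attains this lower bound. Any other minimizer has $m=m_1$ and gives equality in $\int\rho|u-\bar u|^2\,dx\ge|m|^2$. Since $\rho>0$, it coincides with $\bar u+m_1$.

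In the supercritical case $m(0)\ne m_1(0)$, so the last integral in \eqref{cal} is positive for every admissible $u$. It remains to identify the infimum. With $\vartheta$ as in the proof of Theorem \ref{thm:zero}, take $m=m_1+(a-a_1)\vartheta(t/\delta)\nu$ and $u=\bar u+m$. Then $\rho\equiv1$ and $\phi=\dot m$, so
\[
\overline J(u)=I(m)\le I(m_1)+2\sqrt{\kappa\gamma}\,(a-a_1)+O(\delta).
\]
Since $\sqrt\kappa=\theta a_1$, Theorem \ref{thm:relax} gives the stated value as $\delta\to0$.
\end{proof}

\section{Conclusions}
For $n\ge2$, a control cost measured per unit volume is lowered by compressing the flock on small scales. We have computed the exact saving, and shown that it is available precisely up to the H\"older exponent $1/2$. Without a density penalty or ceiling, the control cost vanishes entirely. With a ceiling it becomes the mass-weighted cost, and with a quadratic penalty it is unchanged below a sharp threshold. We have not studied the existence of minimizers for $\overline J$ with general data, nor solutions with shocks. It would also be of interest to know how fast the value of the tracking problem decays as a bound on $\|\nabla u\|_{L^\infty}$ is relaxed.

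\end{document}
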